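# Decision Trees with Short Explanations: A Short Proof of the Logarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explanation size of an object in a decision tree is the number of distinct attributes tested on its path. Souza, Cicalese, Laber and Molinaro gave a greedy algorithm, SER-DT, that classifies $n$ weighted objects exactly using unit-cost threshold tests. They proved that it is within a factor $O(\log n)$ of optimal for four measures at once: average and worst-case depth, and average and worst-case explanation size. We give a short, self-contained proof of this theorem. A union bound for a random triple of objects gives one inequality, and all four guarantees follow by summing it. We also give short proofs of their two theorems on the trade-off between depth and explanation size.

## 1 Introduction

A path in a decision tree is easy to read when it involves few attributes, even if it tests some of them repeatedly. This led Souza, Cicalese, Laber and Molinaro [12] to study explanation size together with depth. Their main algorithmic theorem [12, Theorem 3] says that a single greedy tree approximates both quantities within $O(\log n)$, on average and in the worst case.

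Their proof has several layers. It first identifies optimal explanation size with optimal depth of multiway trees (Lemmas 2 and 3 of [12]). It bounds that depth from below through a monotonicity claim and an induction on an auxiliary problem with set-dependent costs (Lemma 8). A second induction, using a subadditivity property of the optimum, gives the average bounds. The worst-case bounds need a further lemma and a separate count.

**Our contributions.** We prove the same theorem, for the same algorithm and arbitrary weights, from one lemma (Theorem 1, proved in Section 5). The impurity used by SER-DT is the weight of a set times its number of pairs from different classes. After normalization, it is the probability that a random object and a random such pair all lie in the set. If the greedy step makes little progress, then every attribute has a value that this random triple is very likely to share. Hence any tree must look at many distinct attributes before it breaks up the triple.

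This argument counts distinct attributes directly, in one fixed tree. It needs no multiway trees, no auxiliary problem and no induction on optimal subtrees.

We also reprove the two structural theorems of [12] (Section 6). The upper bound now holds object by object, and the lower bound comes from an explicit instance. Neither is used in the proof of Theorem 1.

## 2 Related work

**Approximation algorithms.** Logarithmic guarantees for average depth go back to Kosaraju, Przytycka and Borgstrom [9], who also introduced the rounding of small weights. Cicalese, Laber and Saettler [3] approximate average and worst-case cost simultaneously, for general classes and multiway tests. Their algorithm can be combined with a conversion to threshold trees, but this route relies on their longer analysis and says nothing about SER-DT.

Two recent papers simplify the case in which every object is its own class. Zhuo and Nagarajan [14] treat the average cost by comparing the non-completion probabilities of the greedy and optimal trees. Szyfelbein [13] treats the worst-case and the unweighted average cost by a reduction to maximum coverage. Both allow test costs, which we do not consider. They analyze other algorithms and do not address explanation size.

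**Ideas that we use.** The algorithm is that of [12], and our Lemma 1 is a version of their Lemma 8. Dasgupta [4] has an earlier bound of this type.

Following the most popular answers down an optimal tree is a classical argument of Moshkov and of Hegedűs [8]; see [2] for an account. It is applied to pair counts in [11, Lemma 1] and to average cost in [10, 14]. Pairs from different classes measure progress in [6], and products of two progress measures appear in the "OR construction" used in [7]. Charging tests to objects and summing along each object's path is the accounting of greedy set cover, used for decision trees in [1].

Our contribution is the random-triple proof of the lemma. It gives the lemma for explanation sizes in a fixed tree, so that this accounting yields all four bounds.

References to numbered statements of [12], and comparisons with its proofs, concern the conference version and its appendix.

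## 3 The model

An instance has a set $O$ of $n$ objects, partitioned into at least two classes, and a finite set of real-valued attributes. Objects of different classes differ on some attribute. Each object has a weight $w(o)\ge 0$. We write $w(S)=\sum_{o\in S}w(o)$ and assume $W:=w(O)>0$. The symbol $\log$ denotes the base-2 logarithm.

A *tree* is a binary decision tree with tests of the form "$a(o)<t$?" in which objects of different classes reach different leaves. For a tree $D$, let $\mathrm{depth}_D(o)$ be the number of tests on the path of $o$, and let $\mathrm{expl}_D(o)$ be the number of distinct attributes among them.

We always remove tests that send all objects reaching them to the same side. This increases neither quantity. Every leaf is then reached by some object, and

$$1\le \mathrm{expl}_D(o)\le \mathrm{depth}_D(o)<n. \tag{1}$$

Define

$$\mathrm{expl}_{avg}(D)=\sum_{o\in O}w(o)\,\mathrm{expl}_D(o),\qquad \mathrm{expl}_{wc}(D)=\max_{o\in O}\mathrm{expl}_D(o),$$

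and define $\mathrm{depth}_{avg}$ and $\mathrm{depth}_{wc}$ likewise. A star denotes the minimum over all trees.

For $S\subseteq O$, let $S(a,i)$ be the set of objects of $S$ with $a(o)=i$. The sets $S(a,<t)$, $S(a,\le t)$ and $S(a,>t)$ are defined similarly. Let $P(S)$ be the number of unordered pairs of objects of $S$ from different classes.

## 4 The algorithm and its guarantee

In this section we describe SER-DT in the form analyzed in [12, Appendix D].

A preprocessing step raises very small weights. The exact rule does not matter here: we allow any new weights $u$ with

$$w(o)\le u(o)\le w(o)+\frac{W}{n^2}\quad\text{for all }o,\qquad u_{\min}:=\min_o u(o)\ge \frac{u(O)}{n^4}. \tag{2}$$

For example, $u(o)=\max\{w(o),W/n^3\}$ qualifies. Another fixed power of $n$ in place of $n^4$ would change only the constants below.

The *weighted pairwise misclassification* of a set is $\mathrm{wpm}(S)=P(S)\,u(S)$. The following procedure is started on $S=O$.

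> **SER-DT$(S)$**
>
> 1. If $P(S)=0$, return a leaf.
> 2. If some test splits $S$ into two parts, each with wpm at most $\frac12\mathrm{wpm}(S)$, apply any such test and recurse on the parts.
> 3. Otherwise, choose an attribute $a^*$ minimizing $\max_i \mathrm{wpm}(S(a,i))$. Let $t^*$ be the least value with $\mathrm{wpm}(S(a^*,\le t^*))\ge\frac12\mathrm{wpm}(S)$. Using at most two tests, split $S$ into $S(a^*,<t^*)$, $S(a^*,t^*)$ and $S(a^*,>t^*)$. Recurse on the nonempty parts.

In Step 3, **only the middle part can have wpm above $\frac12\mathrm{wpm}(S)$**. For the left part this follows from the minimality of $t^*$. For the right part it follows from $\mathrm{wpm}(X)+\mathrm{wpm}(S\setminus X)\le \mathrm{wpm}(S)$ with $X=S(a^*,\le t^*)$.

**Theorem 1** (Theorem 3 of [12], with explicit constants). *For every instance and every preprocessing satisfying (2), SER-DT builds in polynomial time a tree $T$ with*

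$$\mathrm{depth}_{avg}(T)\le 48\ln n\cdot \mathrm{expl}^*_{avg},\qquad \mathrm{depth}_{wc}(T)\le 24\ln n\cdot \mathrm{expl}^*_{wc}.$$

*Hence, by (1), $T$ is an $O(\log n)$-approximation for each of $\mathrm{depth}_{avg}$, $\mathrm{expl}_{avg}$, $\mathrm{depth}_{wc}$ and $\mathrm{expl}_{wc}$.*

## 5 Proof of Theorem 1

For a set $S$ split by the algorithm, define its *progress* $\delta(S)$ as the largest $\delta\in[0,\frac12]$ such that every part has wpm at most $(1-\delta)\,\mathrm{wpm}(S)$. We bound the progress of one split from below, and then sum over the splits.

### 5.1 The progress of one split

**Lemma 1.** *For every set $S$ split by the algorithm and every tree $D$ for the whole instance,*

$$u(S)\le 2\,\delta(S)\sum_{o\in S}u(o)\,\mathrm{expl}_D(o).$$

*Proof.* Write $\delta=\delta(S)$. If $\delta=\frac12$, the claim follows from $\mathrm{expl}_D(o)\ge1$. Otherwise some part has wpm equal to $(1-\delta)\,\mathrm{wpm}(S)>\frac12\mathrm{wpm}(S)$, so it is the middle part in Step 3. By the choice of $a^*$, *every* attribute $a$ then has a value $z_a$ with

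$$\mathrm{wpm}(S(a,z_a))\ge(1-\delta)\,\mathrm{wpm}(S).$$

Draw $o\in S$ with probability proportional to $u(o)$. Independently, draw $\{x,y\}$ uniformly from the $P(S)$ pairs with different classes. For every attribute $a$,

$$\Pr[\,a(o)=a(x)=a(y)=z_a\,]=\frac{u(S(a,z_a))}{u(S)}\cdot\frac{P(S(a,z_a))}{P(S)}\ge 1-\delta. \tag{3}$$

Send the vector $z=(z_a)_a$ down $D$ as if it were an object. Let $a_1,a_2,\dots$ be the distinct attributes on its path, in order of first appearance. This list does not depend on the random draw.

Since $x$ and $y$ reach different leaves, there is a first node at which one of $o,x,y$ leaves the path of $z$. Let $a_j$ be the attribute tested there. The event in (3) fails for $a_j$. Moreover, $o$ reaches this node, so its path tests $a_1,\dots,a_j$, and $\mathrm{expl}_D(o)\ge j$.

Thus $\mathrm{expl}_D(o)\le s$ forces the event in (3) to fail for some $a_j$ with $j\le s$. By the union bound,

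$$\Pr[\mathrm{expl}_D(o)\le s]\le\delta s\qquad\text{for all real }s\ge0.$$

Taking $s=n$ shows that $\delta>0$. Finally,

$$\frac{1}{u(S)}\sum_{o\in S}u(o)\,\mathrm{expl}_D(o)=\int_0^\infty\Pr[\mathrm{expl}_D(o)>s]\,ds\ge\int_0^{1/\delta}(1-\delta s)\,ds=\frac1{2\delta}.\qquad\square$$

### 5.2 Summing over the splits

Since $\delta(S)>0$, every part is a proper subset of $S$. So the algorithm makes fewer than $n$ splits and runs in polynomial time. Below, sums over $S$ range over the sets that it splits.

Fix an object $o$, and let $O=S_1\supset\dots\supset S_r$ be the split sets containing it. For $i<r$ we have $\mathrm{wpm}(S_{i+1})\le e^{-\delta(S_i)}\mathrm{wpm}(S_i)$. The last set satisfies $\mathrm{wpm}(S_r)\ge 2u_{\min}$ and $\delta(S_r)\le\frac12<\ln2$. Therefore

$$\sum_{S\ni o}\delta(S)\le L:=\ln\frac{P(O)\,u(O)}{u_{\min}}\le 6\ln n. \tag{4}$$

**Average metrics.** Let $D$ attain $\mathrm{expl}^*_{avg}$. Each split uses at most two tests, and $w\le u$. So Lemma 1 and (4) give

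$$\mathrm{depth}_{avg}(T)\le 2\sum_S u(S)\le 4\sum_{o\in O}u(o)\,\mathrm{expl}_D(o)\sum_{S\ni o}\delta(S)\le 4L\sum_{o\in O}u(o)\,\mathrm{expl}_D(o).$$

By (1) and (2), the last sum is at most $\mathrm{expl}^*_{avg}+W\le 2\,\mathrm{expl}^*_{avg}$. This proves the first bound.

**Worst-case metrics.** Let $D$ attain $\mathrm{expl}^*_{wc}$. Lemma 1 gives $1\le 2\delta(S)\,\mathrm{expl}^*_{wc}$ for every split set $S$. By (4), every object satisfies

$$\mathrm{depth}_T(o)\le\sum_{S\ni o}2\le 4\,\mathrm{expl}^*_{wc}\sum_{S\ni o}\delta(S)\le 4L\,\mathrm{expl}^*_{wc}.$$

This proves the second bound, and Theorem 1. $\square$

**Remark (other balance factors).** The average-case analysis in [12] allows any $\gamma\in[\frac12,1)$ in place of $\frac12$ as the bound on the parts in Step 2 and on the outer parts in Step 3. To cover this, cap $\delta(S)$ at $1-\gamma$, and put $\lambda(S)=-\ln(1-\delta(S))\ge\delta(S)$ and $\kappa=\max\{4,\,2/\ln(1/\gamma)\}$. The two cases in the proof of Lemma 1 give

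$$2u(S)\le\kappa\,\lambda(S)\sum_{o\in S}u(o)\,\mathrm{expl}_D(o).$$

The proof of (4) gives $\sum_{S\ni o}\lambda(S)\le L$, because $\lambda(S_r)\le\ln 2$. Both summations therefore hold with $\kappa$ in place of $4$. This is the constant in inequality (23) of [12].

## 6 Trade-off between depth and explanation size

In this section we state the two structural results. Their proofs are in Appendices A and B.

The first implies Theorem 1 of [12]. Because it holds for each object, the average case needs no separate entropy calculation.

**Theorem 2.** *For every tree $D$ there is a tree $T$ such that every object $o$ satisfies*

$$\mathrm{expl}_T(o)\le\mathrm{expl}_D(o),\qquad \mathrm{depth}_T(o)\le 2\,\mathrm{expl}_D(o)+\log n.$$

*In particular:*

1. *some tree $T$ has $\mathrm{expl}_{wc}(T)=\mathrm{expl}^*_{wc}$ and $\mathrm{depth}_{wc}(T)\le2\,\mathrm{depth}^*_{wc}+\log n$;*
2. *some tree $T$ has $\mathrm{expl}_{avg}(T)=\mathrm{expl}^*_{avg}$ and $\mathrm{depth}_{avg}(T)\le2\,\mathrm{depth}^*_{avg}+W\log n$.*

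The second implies Theorem 2 of [12], which has $4\alpha$ in place of $2\alpha$ in the conclusion. The instance in [12] has classes of equal size and uses a random partition. Ours has classes of unequal size and uses residues.

**Theorem 3.** *Let $n>c\ge2$ be integers, and let $0<\alpha\le\frac{\log(n/c)}{2\log c}$. There is an instance with $n$ objects, $c$ classes and $\mathrm{expl}^*_{wc}=1$ in which every tree $T$ with $\mathrm{depth}_{wc}(T)\le\frac\alpha2\,\mathrm{depth}^*_{wc}$ has*

$$\mathrm{expl}_{wc}(T)\ge\frac{1}{2\alpha}\log\frac nc.$$

## 7 Conclusion

The four guarantees of SER-DT come from one inequality, summed over all splits for the average case and along one path for the worst case. Explanation size appears in that inequality because the union bound has one event per attribute, however often the attribute is tested.

## A Proof of Theorem 2

As in [12], we determine the value of one attribute at a time with an alphabetic code. The code is the midpoint construction of Gilbert and Moore [5], which we include.

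For $o\in S\subseteq O$, let $e_S(o)$ count the distinct attributes on the path of $o$ in $D$ that are not constant on $S$. By induction on $|S|$, we build a tree $T_S$ for $S$ such that

$$\mathrm{expl}_{T_S}(o)\le e_S(o),\qquad \mathrm{depth}_{T_S}(o)\le 2e_S(o)+\log|S|\qquad\text{for all }o\in S.$$

If all of $S$ reaches one leaf of $D$, let $T_S$ be a leaf. Otherwise, let $a$ be the attribute at the first node of $D$ where the objects of $S$ separate. Let $S_1,\dots,S_q$ be the nonempty sets $S(a,\cdot)$, in increasing order of value. Then $q\ge2$, and $e_{S_i}(o)\le e_S(o)-1$ for $o\in S_i$.

Cut $[0,|S|)$ into consecutive intervals of lengths $|S_1|,\dots,|S_q|$. Assign to each object of $S_i$ the midpoint of the $i$-th interval. Comparing an object's midpoint with a fixed number is a threshold test on $a$.

Repeatedly bisect $[0,|S|)$, keeping the half that contains the object's midpoint, until no other midpoint remains. All other midpoints are more than $|S_i|/2$ away from the $i$-th. So an object of $S_i$ undergoes at most

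$$\left\lceil\log\frac{2|S|}{|S_i|}\right\rceil\le 2+\log\frac{|S|}{|S_i|}$$

tests, all on $a$. Continue with $T_{S_i}$. The explanation size of $o\in S_i$ is at most $1+e_{S_i}(o)\le e_S(o)$. Its depth is at most

$$2+\log\frac{|S|}{|S_i|}+2\big(e_S(o)-1\big)+\log|S_i|=2e_S(o)+\log|S|.$$

This completes the induction, and we take $T=T_O$. Items 1 and 2 follow by choosing $D$ optimal for the relevant explanation measure and using $\mathrm{expl}^*\le\mathrm{depth}^*$. $\square$

## B Proof of Theorem 3

**The instance.** Put

$$x=\frac{\log(n/c)}{2\alpha},\qquad k=\lceil x\rceil,\qquad m=n-c+2.$$

Then $x\ge\log c\ge1$, so $k<x+1\le2^x$. Also $m\ge n/c=2^{2\alpha x}$.

The objects are $0,\dots,n-1$. An object $o<m$ has class $0$ if $k+1$ divides $o$, and class $1$ otherwise. Each of the other $c-2$ objects has a class of its own. The attributes are $A(o)=o$ and binary attributes $B_1,\dots,B_k$, where $B_j(o)=1$ exactly when $o\equiv j\pmod{k+1}$.

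**Analysis.** Attribute $A$ alone suffices to classify, so $\mathrm{expl}^*_{wc}=1$. For a shallow tree, first test whether $A(o)<m$. If so, test $B_1,\dots,B_k$. If not, use binary search on $A$, with at most $\lceil\log c\rceil\le k$ tests. Hence

$$\mathrm{depth}^*_{wc}\le k+1<3x.$$

If $\alpha<2$, no tree meets the depth hypothesis. So let $\alpha\ge2$, and consider a tree $T$ with $\mathrm{expl}_{wc}(T)<x$.

Walk down $T$ while maintaining an interval $U$, initially $\{0,\dots,m-1\}$. At a test on $A$, take the side containing the larger part of $U$, and replace $U$ by that part. At a test on a binary attribute, take the side of the value $0$. At the leaf, $|U|\ge m/2^{\mathrm{depth}_{wc}(T)}$.

The path tests fewer than $k$ attributes, so it misses some $B_j$. All objects of $U$ congruent to $0$ or $j$ modulo $k+1$ therefore reach this leaf. These two residues have different classes, so $U$ cannot contain both, and $|U|\le k$. It follows that

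$$\mathrm{depth}_{wc}(T)\ge\log\frac mk\ge 2\alpha x-x\ge\frac{3\alpha x}{2}>\frac\alpha2\,\mathrm{depth}^*_{wc}.$$

Thus every tree meeting the depth hypothesis has $\mathrm{expl}_{wc}(T)\ge x$. $\square$
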